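# The Exponential Cost of Subquadratic Memory for One-Pass Estimation in Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

One-pass algorithms for generalized linear bandits (GLBs) typically store a $d\times d$ precision matrix. We ask whether this matrix can be discarded when the design is well conditioned. In the worst case it cannot. Suppose that the contexts and the parameter lie in the unit ball, and that the Gram matrix at round $t$ has eigenvalues between $t/(\kappa d)$ and $t/d$, where $\kappa$ exceeds an absolute constant. For horizons $T\ge d^4$ and memory between order $d\log T$ and order $d^2/(\kappa^2\log T)$ bits, we prove that the minimax estimation error is $T^{-\Theta(1/\kappa)}$, up to constant factors. With $O(d^2\log T)$ bits, the squared error is $\widetilde O(\kappa d^2/T)$. Within this memory range, the number of rounds needed for constant accuracy is therefore exponential in the condition number. The lower bound covers every algorithm and uses nonstationary contexts that are drawn in advance, independently of the parameter. If only the smallest eigenvalue is constrained, at its best possible order $t/d$, then $d^{2-\varepsilon}$ bits with $0<\varepsilon\le1$ leave constant error at every horizon from $d^2$ to $\exp(\Omega(d^{\varepsilon/5}))$. At these horizons, an algorithm with this memory and $B\le T/16$ batches has regret $\Omega(T/(B\sqrt d))$.

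## 1 Introduction

In a generalized linear bandit, the learner chooses among feature vectors and observes a reward whose mean is a known function of an unknown linear score (Filippi et al., 2010). Refitting the model to the whole history becomes expensive over time. One-pass methods instead keep an estimate and a precision matrix, and discard each observation after using it (Jun et al., 2017; Zhang et al., 2025). Their memory is constant in the horizon but quadratic in the dimension.

A recent example is OnlineTS (Anonymous, 2026). Its analysis assumes that the smallest eigenvalue of the accumulated Hessian grows linearly, and concludes that the one-pass estimator concentrates at the parametric rate. One might expect the precision matrix to be redundant under such an assumption, because averaged stochastic gradient descent attains this rate on well-conditioned i.i.d. data with a few vectors (Polyak & Juditsky, 1992). The eigenvalue assumption, however, concerns a cumulative sum. It says how much information has arrived, but not whether a learner with little memory could have retained it.

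In this paper, we determine how much can be retained. Let $\kappa$ be the condition number of the Gram matrix, assumed larger than an absolute constant, and let $T\ge d^4$. For memory between order $d\log T$ and order $d^2/(\kappa^2\log T)$ bits, the best worst-case error is $T^{-\Theta(1/\kappa)}$. Conditioning thus moves from the constant of the rate into its exponent. A gradient method with $O(d\log T)$ bits attains this rate, and more memory within the range improves the exponent by at most a constant factor.

The eigenvalue assumption of OnlineTS is one-sided, and under it the gap is larger still. Even with an eigenvalue constant of the best possible order, nearly quadratic memory is needed to estimate the parameter to a small constant accuracy at polynomial horizons. Without that memory, an algorithm that revises its policy in logarithmically many batches has regret linear in $T$, up to a factor $\sqrt d\log T$.

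Our main technical contribution is an entropy inequality for slowly drifting designs. Two consecutive blocks of contexts determine the parameter, but only through their small difference. We show that a learner that carries a short message between the blocks gains about as much as it would from a single gradient step.

These are worst-case results over nonstationary designs, and they do not apply to i.i.d. contexts. The estimation bounds allow fully sequential algorithms, while the regret lower bound concerns batched ones.

Section 2 defines the model. Section 3 describes the hard design and two algorithms. Section 4 states the results, which are proved in the appendices.

### 1.1 Notations

We write $[n]=\{1,\dots,n\}$, $\mathbb B^d$ for the Euclidean unit ball, and $\|v\|_{\mathbf A}^2=v^\top\mathbf Av$. A standard Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries. Differential entropy is $h(\cdot)$, mutual information is $I(\cdot\,;\cdot)$, and $\log$ is the natural logarithm. Positive constants $c,c_0,C$ depend only on the reward model, and $c,C$ may change between occurrences. The notations $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log T$. Throughout, $\kappa$ is a condition number of the design, not the curvature constant of the link.

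### 1.2 Related works

**One-pass and low-memory algorithms** The methods of Jun et al. (2017), Zhang et al. (2025), Lee et al. (2026) and Anonymous (2026) all store a full matrix. Sketching reduces this cost, with guarantees that depend on the spectral tail of the design (Kuzborskij et al., 2019; Wen et al., 2026). Ding et al. (2021) use stochastic gradients under i.i.d. diverse contexts. For bounded rewards and a fixed number of arms, fully sequential algorithms attain regret $O(T^{3/4})$ with linear memory (Abe & Long, 1999; Foster & Rakhlin, 2020). A nearly linear regret lower bound therefore needs a restriction such as batching.

**Excitation conditions** Least squares is consistent under very weak growth of the smallest eigenvalue (Lai & Wei, 1982). Chen & Guo (1991) prove consistency of the stochastic gradient identification algorithm when the condition number grows like a small power of $\log t$, and give a counterexample for powers above one. In our high-dimensional regime, the threshold $\kappa\asymp\log T$ applies to every low-memory algorithm. Nagaraj et al. (2020) study Gaussian autoregressive covariates, which slow down stochastic gradient descent and can be handled by replaying stored data. Our design is a block version of that model with geometrically growing phases.

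**Memory lower bounds** Raz (2016) proved that learning parities requires quadratic memory or exponentially many samples. For real-valued regression, Dagan et al. (2019) prove quadratic space bounds for one pass over about $d$ equations. For nearly noiseless i.i.d. Gaussian data, Sharan et al. (2019) show that subquadratic memory requires $\Omega(d\log\log(1/\epsilon))$ samples for accuracy $\epsilon$. OpenAI (2026a) obtains $\Omega(d\log(1/\epsilon))$ for exact measurements. These are the closest results to ours, and they concern isotropic designs. Conditionally independent posterior copies, which our proof uses, appear in that setting in OpenAI (2026b).

Memory–query tradeoffs are also known for convex optimization and feasibility (Marsden et al., 2022; Blanchard, 2024; Menart et al., 2026; Yu & Blanchard, 2026). Huang et al. (2026) show that multi-armed bandits cannot be solved near-optimally with both few batches and little memory, and ask about richer models. Theorem 4.3 establishes such an obstruction for contextual GLBs.

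Table 1: Worst-case guarantees for $T\ge d^4$. Assumptions (A3) and (A4) are stated in Section 4. Here (A4) is taken with $\lambda=1/d$ and $\kappa\ge8\cdot10^4$.

| Design | Memory $M$ in bits | Squared error at $T$ | Regret with $\log_2T$ batches |
|---|---|---|---|
| (A4) | $O(d^2\log T)$ | $\widetilde O(\kappa d^2/T)$ | $\widetilde O(d\sqrt{\kappa T})$ |
| (A4) | $O(d\log T)$ | $O(T^{-c/\kappa})$ | $O(T^{1-c/\kappa})$ |
| (A4) | any $M$ satisfying (4.1) | $\Omega(T^{-C/\kappa})$ | $\widetilde\Omega(T^{1-C/\kappa}/\sqrt d)$ |
| (A3) | $O(d^2\log T)$ | $\widetilde O(d^2/T)$ | $\widetilde O(d\sqrt T)$ |
| (A3) | any $M$ satisfying (4.2) | $\Omega(1)$ | $\widetilde\Omega(T/\sqrt d)$ |

## 2 Preliminaries

### 2.1 Generalized linear bandits

In round $t\in[T]$, the learner sees $\mathcal X_t=\{x_{t,a}:a\in[K]\}\subset\mathbb R^d$ and plays $a_t$. Write $x_t=x_{t,a_t}$. Given the past and $x_t$, the reward $r_t$ has law $p_z$ with $z=x_t^\top\theta^*$, where

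$$
p_z(dr)=\exp\!\Big(\frac{rz-m(z)}{g(\tau)}\Big)\,\nu_\tau(dr). \tag{2.1}
$$

The base measure $\nu_\tau$ and the dispersion $g(\tau)>0$ are known. The mean of $p_z$ is $\mu(z)=m'(z)$, and its variance is $g(\tau)\mu'(z)$. The Gram matrix and the regret are

$$
\mathbf G_t=\sum_{s\le t}x_sx_s^\top,\qquad
\mathrm{Reg}(T)=\sum_{t=1}^T\Big\{\max_a\mu(x_{t,a}^\top\theta^*)-\mu(x_t^\top\theta^*)\Big\}.
$$

Our lower bounds use the two arms $\pm x$, so that $\mathbf G_t$ does not depend on the actions. Duplicating an arm gives any $K\ge2$. Always playing $+x$ gives ordinary one-pass regression.

### 2.2 Memory-bounded learning

An *$M$-bit algorithm* has a state $S_t\in\{0,1\}^M$, with $S_0$ fixed. It chooses $a_t$ from $(S_{t-1},\mathcal X_t)$, computes $S_t$ from $(S_{t-1},\mathcal X_t,a_t,r_t)$, and reports an estimate $\widehat\theta_t$ from $S_t$. These maps may be arbitrary measurable functions. They may depend on $t$, on all known parameters, and on a random seed whose storage is not charged.

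The algorithm *uses $B$ batches* if every run divides $[T]$ into at most $B$ intervals with the following property. Before each round, the state and the seed determine the last round of the current interval and a rule $(t,\mathcal X_t)\mapsto a_t$ that is followed throughout that interval. Batch lengths may thus depend on earlier data, and the state may be updated in every round.

## 3 Proposed design and algorithms

### 3.1 The drifting design

Let $n=\lceil3d/4\rceil$, $\phi\in(0,1]$ and $\rho=\sqrt{1-\phi^2}$. Let $\mathbf X_1,\mathbf Z_1,\mathbf Z_2,\dots$ be independent $n\times d$ standard Gaussian matrices, and set

$$
\mathbf X_{q+1}=\rho\,\mathbf X_q+\phi\,\mathbf Z_q. \tag{3.1}
$$

Phase $q$ makes $2^{q-1}$ sweeps through the rows of $\mathbf X_q$. When row $X_{q,i}$ is shown, the arms are $\pm X_{q,i}/s_{q,i}$, where $s_{q,i}=\max\{5\sqrt d,\|X_{q,i}\|_2\}$.

**Intuition of the design** Two consecutive matrices jointly have condition number $O(\phi^{-2})$. Since the phase lengths only double, the same is true of $\mathbf G_t$. A learner that stores $\mathbf X_q$ can subtract it from $\mathbf X_{q+1}$ and obtain $n$ new equations. A learner that cannot store it sees nearly the same equations again. We will show that its error shrinks by only a factor $1-O(\phi^2)$ per phase, and there are only about $\log_2T$ phases.

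### 3.2 Dyadic gradient descent

Algorithm 1 takes one gradient step each time the number of rounds doubles. The constants $\lambda$ and $L_\mu$ are defined in Section 4. Here $\Pi$ is the Euclidean projection onto $\mathbb B^d$.

> **Algorithm 1** Dyadic gradient descent
>
> **Input:** $\lambda$, $T$. Set $j_0=\lceil\log_2d^2\rceil$ and $w_{j_0}=0$. Play arm 1 until round $2^{j_0}$.
>
> **for** $j=j_0+1,j_0+2,\dots$ **do**
>
> 1. In rounds $2^{j-1}<t\le2^j$, play $a_t\in\arg\max_a x_{t,a}^\top w_{j-1}$.
> 2. Over these rounds, accumulate $g_j=(\lambda2^j)^{-1}\sum_t\{\mu(x_t^\top w_{j-1})-r_t\}x_t$.
> 3. Set $w_j=\Pi\big(w_{j-1}-g_j/(2L_\mu)\big)$.
>
> **end for**
>
> The reported estimate is the most recent $w_j$.

**Computational cost** Let $[\cdot]$ round each coordinate toward zero to a multiple of $T^{-4}$. We clip rewards to $[-T^2,T^2]$ and apply $[\cdot]$ to each summand and each $w_j$. Algorithm 1 then stores $O(d\log T)$ bits and uses $O(Kd)$ arithmetic operations per round.

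**Quadratic-memory benchmark** For comparison, we use a rounded online Newton recursion (Hazan et al., 2007; Jun et al., 2017). Starting from $\theta_0=0$ and $\mathbf\Omega_0=\mathbf I_d$, set

$$
\mathbf\Omega_t=\mathbf\Omega_{t-1}+[x_t][x_t]^\top,\qquad
\theta_t=\Big[\Pi_{\mathbf\Omega_t}\Big(\theta_{t-1}-c_\mu^{-1}\{\mu(x_t^\top\theta_{t-1})-r_t\}\mathbf\Omega_t^{-1}x_t\Big)\Big], \tag{3.3}
$$

where $\Pi_{\mathbf\Omega}$ projects onto $\mathbb B^d$ in the norm $\|\cdot\|_{\mathbf\Omega}$. Actions follow the schedule of Algorithm 1, with $\theta_{2^{j-1}}$ in place of $w_{j-1}$. This uses $O(d^2\log T)$ bits. Both algorithms use at most $\log_2T$ batches.

## 4 Theoretical results

Throughout, $d\ge4$, $T\ge d^2$, and the following conditions hold.

- **(A0)** $\|\theta^*\|_2\le1$.
- **(A1)** $\|x_{t,a}\|_2\le1$ for all $t$ and $a$.
- **(A2)** The family (2.1) is defined on an open interval containing $[-1,1]$, on which $\mu'>0$. Let $c_\mu$ and $L_\mu$ be the minimum and maximum of $\mu'$ on $[-1,1]$.

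Condition (A2) covers the Gaussian, logistic and Poisson models. We consider two conditions on the design.

- **(A3)** $\mathbf G_t\succeq\frac{t}{4d}\mathbf I_d$ for $4d\le t\le T$.
- **(A4)** For some known $\lambda\in[1/d,1]$ and some $\kappa\ge1$, $\ \frac{\lambda t}{\kappa}\mathbf I_d\preceq\mathbf G_t\preceq\lambda t\,\mathbf I_d$ for $4d\le t\le T$.

Up to round $T$, (A3) implies the eigenvalue assumption of Anonymous (2026), with a constant of order $1/d$. This is the order that paper derives for truncated Gaussian contexts. Since $\operatorname{tr}\mathbf G_t\le t$, the constant in (A3) is within a factor of four of the largest possible.

### 4.1 Estimation results

**Theorem 4.1.** *There are constants $c_0,c,C>0$ for which the following holds. Let $\kappa\ge8\cdot10^4$, and suppose that*

$$
\kappa^2\,(M+d\log T)\log T\le c_0\,d^2. \tag{4.1}
$$

*There is a distribution over two-armed context sequences, each satisfying (A4) with $\lambda=1/d$ whatever actions are played, with the following property. If $\theta^*$ is uniform on $\mathbb B^d$ and independent of the contexts, then for every $M$-bit algorithm and every $t\in[T]$,*

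$$
\mathbb P\Big(\min_{s\in\mathbb R}\|\theta^*-s\,\widehat\theta_t\|_2\ge c\,T^{-C/\kappa}\Big)\ge0.9 .
$$

Taking $s=1$ gives the same bound for the estimation error. The proof restricts the memory only at the phase boundaries. It even lets the learner see each phase's matrix and almost noiseless scores at once.

**Theorem 4.2.** *Let the contexts be chosen arbitrarily, possibly adaptively.*

*(a) If (A4) holds almost surely, then Algorithm 1 satisfies, for all $t\in[T]$,*

$$
\mathbb E\|\widehat\theta_t-\theta^*\|_2^2\le C(t/d^2)^{-c/\kappa},\qquad
\mathbb E\,\mathrm{Reg}(T)\le C\,T\,(T/d^2)^{-c/\kappa}.
$$

*(b) If almost surely $\mathbf G_t\succeq\gamma t\,\mathbf I_d$ for $4d\le t\le T$, then (3.3) satisfies, for these $t$,*

$$
\mathbb E\|\theta_t-\theta^*\|_2^2\le\frac{Cd\log T}{\gamma t},\qquad
\mathbb E\,\mathrm{Reg}(T)\le C\sqrt{dT\log T/\gamma}.
$$

Part (b) is a finite-precision form of a standard result. It is included so that all comparisons are made in one memory model.

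Suppose that $T\ge d^4$, $\lambda=1/d$, $M\ge Cd\log T$, and the hypotheses of Theorem 4.1 hold. The two theorems then show that the minimax error is $T^{-\Theta(1/\kappa)}$, up to constant factors. Along any sequence of such problems, uniformly consistent estimation is possible if and only if $\kappa=o(\log T)$.

The same bounds determine the sample complexity. Let $C\log d\le\kappa$ and $Cd\kappa\le M\le cd^2/\kappa^3$. Reaching a sufficiently small constant error then takes $e^{\Theta(\kappa)}$ rounds, whereas (3.3) needs $\widetilde O(\kappa d^2)$.

### 4.2 Regret analysis

**Theorem 4.3.** *Let $\kappa\ge8\cdot10^4$ and $1\le B\le T/8$, and suppose that (4.1) holds. For every $M$-bit algorithm that uses $B$ batches, there are a parameter and a fixed two-armed context sequence, satisfying (A4) with $\lambda=1/d$ whatever actions are played, such that*

$$
\mathbb E\,\mathrm{Reg}(T)\ge\frac{c\,T^{1-C/\kappa}}{B\sqrt d}.
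$$

With logarithmically many batches, Theorem 4.2(a) matches this up to the factor $B\sqrt d$ and the constant in the exponent, for $T\ge d^4$.

Condition (A3) places no upper bound on the largest eigenvalue, which leaves room for a hard instance in a subspace.

**Corollary 4.4.** *There are constants $c_1,c>0$, depending only on the reward model, for which the following holds. Suppose that*

$$
(M+d)\log^5T\le c_1d^2. \tag{4.2}
$$

*For every $M$-bit algorithm, there is a two-armed instance satisfying (A3), whatever actions are played, on which $\mathbb P(\|\widehat\theta_T-\theta^*\|_2\ge c)\ge0.9$. If the algorithm uses $B\le T/16$ batches, there is such an instance on which $\mathbb E\,\mathrm{Reg}(T)\ge cT/(B\sqrt d)$.*

For $M=d^{2-\varepsilon}$ with $0<\varepsilon\le1$, condition (4.2) allows $T$ up to $\exp(cd^{\varepsilon/5})$. For $T$ polynomial in $d$, it allows $M$ up to order $d^2/\log^5d$. In contrast, $O(d^2\log T)$ bits give squared error $\widetilde O(d^2/T)$ and regret $\widetilde O(d\sqrt T)$ under (A3).

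## 5 Conclusion

Linear growth of the design eigenvalues does not make the precision matrix of a one-pass GLB algorithm redundant. For large $\kappa$, $T\ge d^4$, and memory from order $d\log T$ up to the limit (4.1), the minimax estimation error is $T^{-\Theta(1/\kappa)}$. We have not determined the constant in this exponent, or the best powers of $\kappa$ and $\log T$ in (4.1) and (4.2). Our regret lower bound also leaves open algorithms that may end a batch in response to data seen during that batch.

## References

N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

Anonymous. Online Thompson sampling for generalized linear bandits. Submitted to ICLR 2027, 2026.

M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.

H.-F. Chen and L. Guo. *Identification and Stochastic Adaptive Control*. Birkhäuser, 1991.

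Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

Q. Ding, C.-J. Hsieh, and J. Sharpnack. An efficient algorithm for generalized linear bandit: Online stochastic gradient descent and Thompson sampling. *AISTATS*, 2021.

S. Filippi, O. Cappé, A. Garivier, and C. Szepesvári. Parametric bandits: The generalized linear case. *NeurIPS*, 2010.

D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

R. Huang, Z. Lyu, X. Zhu, and Z. Huang. Few batches or little memory, but not both: Simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742, 2026.

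K.-S. Jun, A. Bhargava, R. Nowak, and R. Willett. Scalable generalized linear bandits: Online computation and hashing. *NeurIPS*, 2017.

I. Kuzborskij, L. Cella, and N. Cesa-Bianchi. Efficient linear bandits through matrix sketching. *AISTATS*, 2019.

T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10, 1982.

J. Lee, J. Choi, D. Kim, and M. Chae. Bayesian online learning in the one-pass regime: Frequentist validity and uncertainty quantification. arXiv:2604.27442, 2026.

A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

D. Nagaraj, X. Wu, G. Bresler, P. Jain, and P. Netrapalli. Least squares regression with Markovian data: Fundamental limits and algorithms. *NeurIPS*, 2020.

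OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026a.

OpenAI. Posterior replicas and conditional information in Gaussian regression. Preprint, github.com/openai/math, 2026b.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30, 1992.

R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. *FOCS*, 2016.

V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

D. Wen, H. Yin, X. Zhang, P. Zhao, L. Zhang, and Z. Wei. Revisiting matrix sketching in linear bandits: Achieving sublinear regret via dyadic block sketching. *ICLR*, 2026.

J. Yu and M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.

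Y.-J. Zhang, S.-A. Xu, P. Zhao, and M. Sugiyama. Generalized linear bandits: Almost optimal regret with one-pass update. *NeurIPS*, 2025.

## A Entropy inequality

The following lemma bounds what a short message can reveal across one step of the drift.

**Lemma A.1.** *Let $\theta\in\mathbb B^d$ have finite differential entropy. Let $[\mathbf X\ \xi]$ be an $n\times(d+1)$ standard Gaussian matrix independent of $\theta$. Let $S$ take at most $2^M$ values and depend arbitrarily on $(\theta,\mathbf X,\xi)$. Let $[\mathbf Z\ \zeta]$ be standard Gaussian and independent of $(\theta,\mathbf X,\xi,S)$. For $\sigma,\phi\in(0,1]$ and $\rho=\sqrt{1-\phi^2}$, set*

$$
[\mathbf X'\ \xi']=\rho[\mathbf X\ \xi]+\phi[\mathbf Z\ \zeta],\qquad
y=\mathbf X\theta+\sigma\xi,\qquad y'=\mathbf X'\theta+\sigma\xi'.
$$

*Then, for every integer $k\ge1$,*

$$
h(\theta\mid S,\mathbf X',y')\ge h(\theta\mid S,\mathbf X,y)-\frac{\phi^2n}{2}-\frac{M+n\log(2/\sigma)+1}{k}-k\log\frac{3nk^2}{\sigma^2}.
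$$

*Proof.* Write $H=h(\theta\mid S,\mathbf X,y)$, $H'=h(\theta\mid S,\mathbf X',y')$ and $W=(S,y)$. We first note that

$$
h(\mathbf X\mid W)\ge h(\mathbf X)-M-I(\mathbf X;y)\ge h(\mathbf X)-M-n\log(2/\sigma). \tag{A.1}
$$

The second inequality holds because $I(\mathbf X;y)\le h(y)-h(\sigma\xi)$ and $\mathbb Ey_i^2\le2$. Similarly, $H\ge h(\theta)-M-n\log(2/\sigma)>-\infty$.

**Step 1: posterior copies.** Given $(S,\mathbf X,y)$, draw $\theta^1,\dots,\theta^k$ independently from the conditional law of $\theta$. Put $\xi^a=(y-\mathbf X\theta^a)/\sigma$. Collect these vectors as the columns of $\mathbf U\in\mathbb R^{d\times k}$ and $\mathbf\Xi\in\mathbb R^{n\times k}$, and define

$$
\bar{\mathbf X}=[\mathbf X\ \ \mathbf\Xi],\qquad
\mathbf A=\begin{bmatrix}\mathbf U\\ \sigma\mathbf I_k\end{bmatrix},\qquad
\mathbf\Gamma=\mathbf A^\top\mathbf A=\mathbf U^\top\mathbf U+\sigma^2\mathbf I_k .
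$$

Then $\bar{\mathbf X}\mathbf A=y\mathbf 1^\top$. Let $\bar{\mathbf Z}$ be an independent $n\times(d+k)$ standard Gaussian matrix, and put $\bar{\mathbf X}'=\rho\bar{\mathbf X}+\phi\bar{\mathbf Z}$. Take $\mathbf X'$ to be the first $d$ columns of $\bar{\mathbf X}'$, and set

$$
\mathbf Y'=\bar{\mathbf X}'\mathbf A=\rho\,y\mathbf 1^\top+\phi\,\bar{\mathbf Z}\mathbf A. \tag{A.2}
$$

For each $a$, the tuple $(\theta^a,S,\mathbf X',\mathbf Y'e_a)$ has the law of $(\theta,S,\mathbf X',y')$. Subadditivity and conditioning therefore give

$$
kH'\ge h(\mathbf U\mid W,\mathbf X',\mathbf Y').
$$

Conditional independence gives $kH=h(\mathbf U\mid W,\mathbf X)$.

The entropies below are finite. Indeed, all variables have finite second moments, and $h(\mathbf U,\mathbf X\mid W)=h(\mathbf X\mid W)+kH$ is finite. Moreover, given $(\mathbf U,\mathbf X,W)$, the pair $(\mathbf X',\mathbf Y')$ is Gaussian with a constant nonzero covariance determinant.

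Expand both entropies of $\mathbf U$ by the chain rule and cancel $h(\mathbf U\mid W)$. This yields

$$
k(H'-H)\ge\underbrace{h(\mathbf X',\mathbf Y'\mid\mathbf U,W)-h(\mathbf X\mid\mathbf U,W)}_{=:D}+h(\mathbf X\mid W)-h(\mathbf X',\mathbf Y'\mid W). \tag{A.3}
$$

**Step 2: the term $D$.** Set

$$
\mathbf O=\mathbf A\mathbf\Gamma^{-1/2},\qquad
\mathbf N_1=(\mathbf I_d+\sigma^{-2}\mathbf U\mathbf U^\top)^{-1/2},\qquad
\mathbf N=\begin{bmatrix}\mathbf I_d\\-\sigma^{-1}\mathbf U^\top\end{bmatrix}\mathbf N_1 .
$$

The matrix $[\mathbf N\ \mathbf O]$ is orthogonal, and $\det\mathbf N_1=\sigma^k(\det\mathbf\Gamma)^{-1/2}$. Put $\mathbf V=\bar{\mathbf X}\mathbf N$ and $\mathbf V'=\bar{\mathbf X}'\mathbf N$.

Given $(\mathbf U,W)$, the matrix $\bar{\mathbf X}\mathbf O=y\mathbf 1^\top\mathbf\Gamma^{-1/2}$ is known. Hence $\mathbf X$ equals $\mathbf V\mathbf N_1$ plus a known matrix, and

$$
h(\mathbf X\mid\mathbf U,W)=h(\mathbf V\mid\mathbf U,W)+nk\log\sigma-\tfrac n2\,\mathbb E\log\det\mathbf\Gamma .
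$$

The linear map $\bar{\mathbf X}'\mapsto(\mathbf X',\mathbf Y')$ has determinant $\sigma^{nk}$. Also, $\bar{\mathbf X}'\mathbf O$ is a known matrix plus $\phi\bar{\mathbf Z}\mathbf O$, which is conditionally independent of $\mathbf V'$. Therefore

$$
h(\mathbf X',\mathbf Y'\mid\mathbf U,W)=h(\mathbf V'\mid\mathbf U,W)+nk\log\sigma+\tfrac{nk}2\log(2\pi e\phi^2).
$$

The channel $\mathbf V\mapsto\mathbf V'=\rho\mathbf V+\phi\bar{\mathbf Z}\mathbf N$ preserves the standard Gaussian law. By data processing, it cannot increase relative entropy with respect to that law. Writing out this inequality gives

$$
h(\mathbf V'\mid\mathbf U,W)-h(\mathbf V\mid\mathbf U,W)
\ge\tfrac12\big(\mathbb E\|\mathbf V'\|_F^2-\mathbb E\|\mathbf V\|_F^2\big)
=\tfrac{\phi^2}2\big(nd-\mathbb E\|\mathbf V\|_F^2\big).
$$

Each $\xi^a$ is marginally standard Gaussian, so $\mathbb E\|\mathbf V\|_F^2\le\mathbb E\|\bar{\mathbf X}\|_F^2=n(d+k)$. Combining the last three displays,

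$$
D\ge-\tfrac{\phi^2nk}{2}+\tfrac{nk}2\log(2\pi e\phi^2)+\tfrac n2\,\mathbb E\log\det\mathbf\Gamma. \tag{A.4}
$$

**Step 3: the new scores.** By (A.2),

$$
h(\mathbf X',\mathbf Y'\mid W)\le h(\mathbf X')+h(\phi\bar{\mathbf Z}\mathbf A).
$$

Let $\epsilon=\sigma^2/(nk^2)$. Round the entries of $\mathbf U^\top\mathbf U$, which lie in $[-1,1]$, toward zero to multiples of $\epsilon$. Add $(\sigma^2+k\epsilon)\mathbf I_k$ and call the result $\widehat{\mathbf\Gamma}$. It takes at most $(3/\epsilon)^{k^2}$ values, and

$$
\mathbf\Gamma\preceq\widehat{\mathbf\Gamma}\preceq\mathbf\Gamma+2k\epsilon\,\mathbf I_k\preceq\big(1+\tfrac{2}{nk}\big)\mathbf\Gamma .
$$

Given $\widehat{\mathbf\Gamma}$, each row of $\phi\bar{\mathbf Z}\mathbf A$ has second-moment matrix at most $\phi^2\widehat{\mathbf\Gamma}$. Conditioning on $\widehat{\mathbf\Gamma}$ and applying the Gaussian maximum-entropy bound, we obtain

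$$
h(\phi\bar{\mathbf Z}\mathbf A)\le k^2\log(3/\epsilon)+\tfrac{nk}2\log(2\pi e\phi^2)+\tfrac n2\,\mathbb E\log\det\mathbf\Gamma+1. \tag{A.5}
$$

Insert (A.1), (A.4) and (A.5) into (A.3), and use $h(\mathbf X')=h(\mathbf X)$. The terms containing $\log\det\mathbf\Gamma$ and $\log(2\pi e\phi^2)$ cancel. Dividing by $k$ proves the lemma. ∎

## B Proof of Theorem 4.1

We use the design of Section 3.1 with $\phi^2=8\cdot10^4/\kappa$. At most $Q=\lfloor\log_2T\rfloor+1$ phases meet $[T]$. Condition (4.1) gives $\kappa^2\log^2T\le c_0d$. By taking $c_0$ small, we may therefore assume that $d$ is large and $Q\le\sqrt d$.

### B.1 Conditioning of the design

**Lemma B.1.** *There is an event $\mathcal E$, depending only on the design and of probability at least $1-2Qe^{-d/200}$, on which*

$$
\frac{4t}{3\kappa d}\,\mathbf I_d\preceq\mathbf G_t\preceq\frac{3t}{5d}\,\mathbf I_d,\qquad 3d\le t\le T.
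$$

*Proof.* We use Theorem II.13 of Davidson & Szarek (2001). For an $N\times p$ standard Gaussian matrix with $N\ge p$, each of the events

$$
\{s_{\max}>\sqrt N+\sqrt p+u\},\qquad\{s_{\min}<\sqrt N-\sqrt p-u\}
$$

has probability at most $e^{-u^2/2}$, where $s_{\max}$ and $s_{\min}$ are the extreme singular values.

Take $u=\sqrt d/10$. With the stated probability, the following holds for all $q\le Q$ and all unit vectors $v$:

$$
\|\mathbf X_qv\|_2^2\le4d,\qquad \|\mathbf X_qv\|_2^2+\|\mathbf Z_qv\|_2^2\ge d/100 .
$$

Call this event $\mathcal E$. On $\mathcal E$, every $s_{q,i}$ equals $5\sqrt d$. Since $\phi\mathbf Z_q=\mathbf X_{q+1}-\rho\mathbf X_q$,

$$
\phi^2d/100\le3\big(\|\mathbf X_qv\|_2^2+\|\mathbf X_{q+1}v\|_2^2\big).
$$

Thus one sweep adds at most $(4/25)\mathbf I_d$ to the Gram matrix. One sweep from each of two consecutive phases together add at least $(\phi^2/7500)\mathbf I_d$.

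Phase $q$ ends at $t_q=n(2^q-1)$. If $t\ge3d$, then $t_q\le t<t_{q+1}$ for some $q\ge2$, and so $\frac9{16}d\,2^q\le t\le d\,2^{q+1}$. Phases $q-1$ and $q$ are complete, and fewer than $2^{q+1}$ sweeps have begun. Hence

$$
\mathbf G_t\succeq\frac{2^{q-2}\phi^2}{7500}\mathbf I_d\succeq\frac{\phi^2t}{60000\,d}\mathbf I_d=\frac{4t}{3\kappa d}\mathbf I_d,
\qquad
\mathbf G_t\preceq\frac{4\cdot2^{q+1}}{25}\mathbf I_d\preceq\frac{3t}{5d}\mathbf I_d .\qquad∎
$$

The distribution in Theorem 4.1 is the design conditioned on $\mathcal E$. By averaging, we may fix the seed of the algorithm. We still allow $\widehat\theta_t$ to be drawn from $S_t$ with fresh randomness, as this is needed in Appendix D. Write $\theta=\theta^*$.

### B.2 A surrogate process

Let $\sigma=1/T$. Append an independent column $\xi_q$ to $\mathbf X_q$ that follows the same recursion (3.1), and put $y_q=\mathbf X_q\theta+\sigma\xi_q$.

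The surrogate process uses the unconditioned design. Arm $\pm X_{q,i}/s_{q,i}$ has natural parameter $\pm y_{q,i}/s_{q,i}$, clipped to $[-1,1]$. This differs from the true natural parameter by at most $\sigma|\xi_{q,i}|/(5\sqrt d)$.

For $z,z'\in[-1,1]$, Taylor's theorem gives

$$
\mathrm{KL}(p_z\|p_{z'})\le\frac{L_\mu(z-z')^2}{2g(\tau)}.
$$

By the chain rule, the relative entropy between the true and surrogate processes, both with the unconditioned design, is at most $CT\sigma^2/d$. Conditioning on $\mathcal E$ changes any probability by at most $\mathbb P(\mathcal E^c)$. By Pinsker's inequality, for large $d$, the surrogate is within total variation distance $0.05$ of the process in the theorem. It suffices to prove the bound for the surrogate with probability $0.95$.

### B.3 Entropy across phases

Let $S^{(q)}$ be the state after phase $q$, with $S^{(0)}=S_0$, and define

$$
H_q=h(\theta\mid S^{(q-1)},\mathbf X_q,y_q).
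$$

Everything the algorithm does in phase $q$ is generated from $(S^{(q-1)},\mathbf X_q,y_q)$ and independent randomness. Hence $h(\theta\mid S^{(q)},\mathbf X_q,y_q)\ge H_q$.

Apply Lemma A.1 with

$$
S=S^{(q)},\qquad k=\Big\lceil\sqrt{(M+d\log T)/\log T}\Big\rceil .
$$

Condition (4.1) gives $k\le d\le T$. The two terms of the lemma that involve $k$ therefore sum to at most

$$
C\sqrt{(M+d\log T)\log T}\le Cd/\kappa .
$$

Also $\phi^2n/2\le Cd/\kappa$. Thus $H_{q+1}\ge H_q-Cd/\kappa$, and

$$
H_q\ge H_1-Cd\log T/\kappa,\qquad q\le Q. \tag{B.1}
$$

Let $\omega_i$ be the volume of $\mathbb B^i$. Since $\mathbb Ey_{1,i}^2\le2$,

$$
H_1=h(\theta)+h(\sigma\xi_1)-h(y_1\mid\mathbf X_1)\ge\log\omega_d+h(\sigma\xi_1)-\tfrac n2\log(4\pi e). \tag{B.2}
$$

### B.4 From entropy to error

Let round $t$ belong to phase $q$, and put $\mathcal I=(S^{(q-1)},\mathbf X_q,y_q,\widehat\theta_t)$. The estimate is conditionally independent of $\theta$ given the first three components. Therefore $h(\theta\mid\mathcal I)=H_q$.

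By Gram–Schmidt, choose an $\mathcal I$-measurable orthonormal basis as follows. Its first $n$ vectors span the rows of $\mathbf X_q$, and its first $n+1$ vectors span a space containing $\widehat\theta_t$. Write the coordinates of $\theta$ in this basis as

$$
(u,b,v)\in\mathbb R^n\times\mathbb R\times\mathbb R^\ell,\qquad \ell=d-n-1\ge d/5 .
$$

Then $\|v\|_2\le\min_s\|\theta-s\widehat\theta_t\|_2$.

We bound the three entropies separately. Since $\mathbf X_q\theta=y_q-\sigma\xi_q$, a change of variables gives

$$
h(u\mid\mathcal I)\le h(\sigma\xi_q)-\tfrac12\mathbb E\log\det(\mathbf X_q\mathbf X_q^\top).
$$

The determinant is a product of chi-square variables with $d,d-1,\dots,d-n+1$ degrees of freedom. Jensen's inequality gives $\mathbb E\log\chi_i^2\ge\log(i-2)$. Hence

$$
h(u\mid\mathcal I)\le h(\sigma\xi_q)-\tfrac n2\log\ell .
$$

Next, $h(b\mid\mathcal I)\le\log2$ because $|b|\le1$.

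Finally, let $r\in(0,1)$ and $p=\mathbb P(\|v\|_2\le r)$. Conditioning on the indicator of this event, and using $\|v\|_2\le1$, gives

$$
h(v\mid\mathcal I)\le\log2+\log\omega_\ell-p\,\ell\log(1/r).
$$

The sum of these three bounds is at least $H_q$. With (B.1) and (B.2), this yields

$$
p\,\ell\log(1/r)\le\log\frac{\omega_\ell}{\omega_d}-\frac n2\log\ell+Cd+\frac{Cd\log T}{\kappa}.
$$

Stirling's formula gives $\log\omega_i=-\frac i2\log i+O(i)$. As $d/5\le\ell\le d$ and $d-\ell=n+1$, the first two terms on the right sum to $O(d)$. Consequently,

$$
p\log(1/r)\le C'(1+\log T/\kappa)
$$

for a constant $C'$. Taking $r=e^{-20C'}T^{-20C'/\kappa}$ gives $p\le0.05$, which proves the theorem. ∎

## C Proof of Theorem 4.2

### C.1 Dyadic gradient descent

For $j\ge j_0$ with $2^j\le T$, define $e_j=w_j-\theta^*$ and $\mathbf H_j=\mathbf G_{2^j}/(\lambda2^j)$. For $j>j_0$, put $\mathbf B_j=\mathbf H_j-\frac12\mathbf H_{j-1}$. By (A4),

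$$
\kappa^{-1}\mathbf I_d\preceq\mathbf H_j\preceq\mathbf I_d,\qquad 0\preceq\mathbf B_j\preceq\mathbf I_d .
$$

We first analyze one step without rounding or clipping. By the mean value theorem, $g_j=\widetilde{\mathbf B}_je_{j-1}-\zeta_j$, where

$$
c_\mu\mathbf B_j\preceq\widetilde{\mathbf B}_j\preceq L_\mu\mathbf B_j,\qquad
\zeta_j=\frac1{\lambda2^j}\sum_{2^{j-1}<t\le2^j}\{r_t-\mu(x_t^\top\theta^*)\}x_t .
$$

The summands of $\zeta_j$ are martingale differences, so $\mathbb E[e_{j-1}^\top\zeta_j]=0$. Moreover,

$$
s_j:=\mathbb E\|\zeta_j\|_2^2\le\frac{C\,\mathbb E\operatorname{tr}\mathbf G_{2^j}}{(\lambda2^j)^2}\le Cd^22^{-j}.
$$

Let $\eta=1/(2L_\mu)$, and write

$$
\alpha_j=\mathbb E\|e_j\|_2^2,\qquad u_j=\mathbb E\|e_j\|_{\mathbf H_j}^2,\qquad b_j=\mathbb E\|e_{j-1}\|_{\mathbf B_j}^2 .
$$

The projection is nonexpansive, and $\|\widetilde{\mathbf B}_je\|_2^2\le L_\mu e^\top\widetilde{\mathbf B}_je$ for every $e$. Hence

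$$
\alpha_j\le\alpha_{j-1}-\eta c_\mu b_j+2\eta^2s_j,\qquad
\mathbb E\|e_j-e_{j-1}\|_2^2\le\tfrac12b_j+2\eta^2s_j .
$$

Using $\|v+v'\|^2\le\frac32\|v\|^2+3\|v'\|^2$ in the norm $\|\cdot\|_{\mathbf H_j}$, we also obtain

$$
u_j\le\tfrac34u_{j-1}+3b_j+6\eta^2s_j .
$$

Set $\beta=\eta c_\mu/3\le1/6$ and $V_j=\alpha_j+\beta u_j$. The terms in $b_j$ cancel. Since $V_{j-1}\le2\kappa u_{j-1}$,

$$
V_j\le V_{j-1}-\tfrac\beta4u_{j-1}+3\eta^2s_j\le\Big(1-\frac\beta{8\kappa}\Big)V_{j-1}+Cd^22^{-j}. \tag{C.1}
$$

Clipping changes a reward by at most $\mathbb Er_t^2/T^2\le C/T^2$ in expectation. As $\lambda\ge1/d$, clipping and rounding together move $w_j$ by at most $C/T$ in expected norm. All iterates lie in $\mathbb B^d$, so $V_j$ changes by at most $C/T\le C2^{-j}$. Thus (C.1) also holds for the finite-precision algorithm.

We have $V_{j_0}\le2$, $d^22^{-j}\le2^{j_0-j}$ and $\beta/(8\kappa)\le1/48$. Iterating (C.1) gives

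$$
V_j\le C\Big(1-\frac{\beta}{8\kappa}\Big)^{j-j_0}.
$$

This proves the estimation bound for $t\ge2^{j_0}$. For smaller $t$ it follows from $\|\theta^*\|_2\le1$.

An action that is greedy for $w$ has regret at most $2L_\mu\|w-\theta^*\|_2$, and the first $2^{j_0}\le2d^2$ rounds cost at most $Cd^2$. Applying Jensen's inequality and summing over $t$ proves the regret bound, after decreasing $c$. ∎

### C.2 The quadratic-memory benchmark

Now put $e_t=\theta_t-\theta^*$ and $f_t=\{\mu(x_t^\top\theta_{t-1})-r_t\}x_t$. Rounding moves a vector by at most $T^{-3}$. Hence $\mathbf\Omega_t\succeq\mathbf G_t$ and $\mathbf I_d\preceq\mathbf\Omega_t\preceq(T+1)\mathbf I_d$.

Nonexpansiveness of $\Pi_{\mathbf\Omega_t}$ gives

$$
\|e_t\|_{\mathbf\Omega_t}^2\le\|e_{t-1}\|_{\mathbf\Omega_{t-1}}^2+(x_t^\top e_{t-1})^2-\frac2{c_\mu}f_t^\top e_{t-1}+\frac1{c_\mu^2}\|f_t\|_{\mathbf\Omega_t^{-1}}^2+\frac CT .
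$$

Conditionally on the past and $x_t$, the mean of $f_t^\top e_{t-1}$ is at least $c_\mu(x_t^\top e_{t-1})^2$. The conditional mean of $\|f_t\|^2_{\mathbf\Omega_t^{-1}}$ is at most $C\|[x_t]\|^2_{\mathbf\Omega_t^{-1}}+C/T$. Finally,

$$
\sum_{s\le t}\|[x_s]\|^2_{\mathbf\Omega_s^{-1}}\le\log\det\mathbf\Omega_t\le d\log(T+1).
$$

Summing gives $\mathbb E\|e_t\|^2_{\mathbf\Omega_t}\le Cd\log T$. The estimation bound follows from $\mathbf\Omega_t\succeq\gamma t\,\mathbf I_d$.

Summing the greedy regret over the batches gives $C(d^2+\sqrt{dT\log T/\gamma})$. The second term dominates, because $\gamma\le1/d$ and $T\ge d^2$. ∎

## D Proofs of Theorem 4.3 and Corollary 4.4

### D.1 Proof of Theorem 4.3

Fix the seed. Draw $\theta^*$ and a base context sequence as in Theorem 4.1. Let $w=\lfloor T/(8B)\rfloor\ge T/(16B)$, and put $\tau_j=\lceil T/2\rceil+(j-1)w$ for $j\in[4B]$.

Independently, draw $J$ uniformly from $[4B]$ and draw a uniformly random orthonormal basis. Pause the base sequence after round $\tau_J$. For the next $w$ rounds, offer the arms $\pm x$, where $x$ cycles through the basis vectors multiplied by $1/2$. Then resume the base sequence.

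**The design remains admissible.** For $t>\tau_J$, at least $3t/4$ of the first $t$ rounds come from the base sequence. The inserted rounds add at most $\frac14(w/d+1)\mathbf I_d\preceq\frac{t}{5d}\mathbf I_d$ to the Gram matrix. Lemma B.1 therefore gives (A4) with $\lambda=1/d$.

**The policy is usually fixed on the inserted rounds.** Let $\mathcal C$ be the event that the batch containing round $\tau_J+1$ lasts at least until round $\tau_J+w$. This event is determined by $(J,S_{\tau_J})$, and the run agrees with the base run through round $\tau_J$. In a base run, at most $B$ of the $4B$ candidate windows contain the end of a batch. Hence $\mathbb P(\mathcal C)\ge3/4$.

**The state leaves the direction uncertain.** Given $(J,S_{\tau_J})$, draw an independent copy $\theta'$ from the conditional law of $\theta^*$. For each value of $J$, this is a randomized estimate computed from the state. Let $\psi$ be the angle between $\theta^*$ and $\theta'$. Since

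$$
\psi\ge\sin\psi\ge\min_s\|\theta^*-s\theta'\|_2,
$$

Theorem 4.1 gives $\psi\ge cT^{-C/\kappa}$ with probability at least $0.9$. Each of the two vectors has norm below $1/2$ with probability $2^{-d}$. Therefore, with probability at least $1/2$,

$$
\mathcal C\text{ holds},\qquad\psi\ge cT^{-C/\kappa},\qquad\|\theta^*\|_2,\|\theta'\|_2\ge\tfrac12. \tag{D.1}
$$

**Regret in an inserted round.** On $\mathcal C$, the action is determined by $(J,S_{\tau_J})$ and $x$. Given these variables, $\theta^*$ and $\theta'$ are exchangeable. If $x^\top\theta^*$ and $x^\top\theta'$ have opposite signs, the action is wrong for one of the two parameters. A wrong action at score $z$ costs at least $2c_\mu|z|$. The expected regret in this round is therefore at least

$$
c_\mu\,\mathbb E\Big[\mathbb 1[\mathcal C]\,\min\{|x^\top\theta^*|,|x^\top\theta'|\}\,\mathbb 1\big[(x^\top\theta^*)(x^\top\theta')<0\big]\Big]. \tag{D.2}
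$$

The vector $x$ is uniform on the sphere of radius $1/2$ and independent of $(\mathcal C,\theta^*,\theta')$. Project it onto a plane containing $\theta^*$ and $\theta'$. The projection has a uniform angle and an independent length $R$ with $\mathbb ER\ge c/\sqrt d$.

The signs differ on two arcs of length $\psi$. The middle halves of these arcs have total probability $\psi/(2\pi)$. On them, under (D.1), both absolute scores are at least

$$
\tfrac12R\sin(\psi/4)\ge\frac{R\psi}{4\pi}.
$$

Thus (D.2) is at least $cT^{-2C/\kappa}/\sqrt d$.

Sum over the $w$ inserted rounds, noting that all other rounds have nonnegative regret. The distribution of the instance does not depend on the seed. Averaging over the seed therefore yields a fixed instance with the claimed expected regret. ∎

### D.2 Proof of Corollary 4.4

Set

$$
\kappa=8\cdot10^4\log T,\qquad d'=\lfloor d/\kappa\rfloor,\qquad T'=\lceil T/2\rceil .
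$$

For small $c_1$, condition (4.2) gives $d'\ge\max\{4,d/(2\kappa)\}$. We also have $d'\log T'\le d$ and $T'\ge d'^2$. Hence (4.2) implies (4.1) with $(d',T')$ in place of $(d,T)$.

In the odd rounds, run an instance from Theorem 4.1 or Theorem 4.3 in the first $d'$ coordinates. In the even rounds, offer a standard basis vector and its negative, cycling through the remaining $d-d'$ coordinates. Set $\theta^*$ to zero in these coordinates.

The Gram matrix is block diagonal. For $t\ge4d$, the smallest eigenvalues of its two blocks are at least

$$
\frac{\lceil t/2\rceil}{\kappa d'}\ge\frac t{2d}
\qquad\text{and}\qquad
\Big\lfloor\frac t{2d}\Big\rfloor\ge\frac t{4d},
$$

respectively. Thus (A3) holds for every action sequence.

Rewards in even rounds have the known law $p_0$, so they can be simulated from the seed. An $M$-bit algorithm in dimension $d$ therefore induces an $M$-bit algorithm in dimension $d'$ with horizon $T'$. It absorbs each even round into the preceding update and reports the first $d'$ coordinates of the final estimate. Its estimation error, its regret and its number of batches are no larger than those of the original algorithm.

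Finally, $(T')^{-C/\kappa}\ge e^{-C}$ by the choice of $\kappa$. Theorem 4.1, followed by averaging over its instances, gives the estimation claim. Theorem 4.3 gives the regret claim, since $B\le T'/8$ and $d'\le d$. ∎
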